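\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\vecv}{\mathbf v}
\newcommand{\dd}{\mathbf d}
\newcommand{\ett}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Robust Impulse Control with Expanding Impulses:\\ Regularity of the Value and the Size of Its Lipschitz Constant}
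\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon, path-dependent games of impulse versus continuous control in which every intervention costs at least $\delta>0$ and may multiply a perturbation of the state by a factor $L>1$. The drift and the volatility are bounded and Lipschitz, and the terminal cost takes values in $[0,1]$. The usual stability estimates for such games deteriorate exponentially with the number of interventions. We show that the upper value function nevertheless has the same modulus of continuity as the costs, up to a constant factor, and that one factor serves for all truncations of the game.

For Lipschitz costs we then show that the worst-case Lipschitz constant of the value is $\exp\big(\delta^{-(2\log L+o(1))/\delta}\big)$ as $\delta\to0$. The lower bound is reached by a Markovian problem in five dimensions, with degenerate noise and no adversary.
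\end{abstract}

\section{Introduction}
We investigate the regularity of the value function
\begin{align}\label{eq:intro}
Y(z)=\inf_{u\in\mcU}\sup_{\alpha\in\mcA}\E\Big[\varphi(Z_T)+\sum_{j=1}^N c(Z^j,\beta_j)\Big]
\end{align}
of a robust impulse control problem. One player chooses the impulse control $u=(\tau_j,\beta_j)_{j\ge1}$ in feedback form and pays $c\geq\delta>0$ for each of her $N$ interventions. The adversary steers the drift and the volatility through $\alpha$. The history of the game is $z$ at the outset, $Z^j$ just before the $j^{\text{th}}$ impulse and $Z_T$ at the horizon.

Perninge \cite{Per22} solved games of this type by passing to the limit in the truncated values $Y^k$, where at most $k$ impulses are allowed. Truncation is needed because the jumps depend on the state, so that the constant in the stability estimate may be unbounded in $k$ \cite[Remark 6.5]{Per22}. If one impulse multiplies an error by $L>1$, then $k$ impulses multiply it by $L^k$. The limit $Y$ is therefore only shown to be uniformly continuous. We ask whether regularity is really lost in the limit: \emph{do Lipschitz data give a Lipschitz value when the impulses expand distances and, if so, with what constant?}

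The fixed cost alone does not settle this. When $0\le\varphi\le1$, it leads to a truncation error of at most $(1-\delta)^{k+1}$. Balancing this against $L^k$ gives only a H\"older exponent of about $\delta/\log L$.

We obtain two main results, both under the boundedness and continuity conditions of Assumption~\ref{ass:main}. The first (Theorem~\ref{thm:mod}) is that no regularity is lost: $Y$ and all the $Y^k$ have the modulus of continuity of the costs, multiplied by one constant. This holds for every $L$ and $\delta$, and the noise may be degenerate. The second (Theorem~\ref{thm:sharp}) identifies the price of expansion. If $\Lip(\delta)$ is the worst-case Lipschitz constant of $Y$ for Lipschitz costs, then
\begin{align}\label{eq:law}
\lim_{\delta\to0}\frac{\log\log\Lip(\delta)}{\delta^{-1}\log\delta^{-1}}=2\log L .
\end{align}
For a deterministic control problem the constant is at most exponential in $1/\delta$ (Remark~\ref{rem:det}). The second exponential is thus caused by the noise.\\

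\textbf{Related literature} Lipschitz continuity is classical for additive impulses, which cancel when two trajectories are subtracted. See Tang and Yong \cite{TY93} for control problems, and Cosso \cite{Cosso13} and Azimzadeh \cite{Azi19} for games. Reisinger and Zhang \cite{RZ20} treat state-dependent impulses in a stationary setting. They obtain Lipschitz solutions under the condition that the intervention operator raises Lipschitz constants by at most an additive constant \cite[(H.5)]{RZ20}, which corresponds to $L\le1$. Bernhart et al.\ \cite{BPTW} allow bounded Lipschitz jumps, but their error analysis assumes an exponential tail for the number of impulses. We are not aware of an earlier Lipschitz estimate for arbitrary $L>1$ with possibly degenerate noise, or of a result of the type \eqref{eq:law}.

Several of our tools are borrowed. The geometric truncation bound adapts the argument of Hanouzet and Joly \cite{HJ78} (see also \cite[Proposition 4.1]{RZ20}), with positive homogeneity in place of concavity. Stopping at the first contact with the obstacle follows Nutz and Zhang \cite{NZ15}; for degenerate noise see \cite{Per26}. Approximation by games on a time grid goes back to \cite{FS89} and is combined with truncation in \cite{Per22}. Our lower bound is built from two sequential search problems, in the spirit of Weitzman \cite{Wei79}. The new steps are the Lyapunov argument of Proposition~\ref{prop:boot} and the way in which the two search problems are coupled.\\

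\textbf{Outline} Section~\ref{sec:prel} sets up the game and its discrete-time version. The modulus of continuity is derived in Section~\ref{sec:mod}, and \eqref{eq:law} is proved in Section~\ref{sec:sharp}. Section~\ref{sec:sdg} applies the results to the path-dependent game of \cite{Per22}, with bounded jumps, and to Markovian games.

\section{Preliminaries\label{sec:prel}}
\subsection{Notation}
We fix $T>0$, $L>1$, $K\ge1$ and $\delta\in(0,1)$.
\begin{itemize}
\item The space $\Omega:=C([0,T];\R^d)$ carries the supremum norm $\|\cdot\|$. The sets $U$ and $A$ are non-empty subsets of Euclidean spaces, with $U$ compact and $A$ Borel.
\item A \emph{position} is a triple $z=(t,\omega,\vecv)$, where $\omega\in\Omega$ and $\vecv=(t_j,b_j)_{j=1}^\kappa$ with $0\le t_1\le\dots\le t_\kappa\le t\le T$ and $b_j\in U$. We identify $\omega$ with $\omega_{\cdot\wedge t}$ and write $\mcZ$ for the set of positions. Appending $(t,b)$ to $\vecv$ gives the position $z\circ b$.
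\item Positions $z,z'$ are only compared when they have the same $\kappa$. With $t_{\kappa+1}:=t$ and $t'_{\kappa+1}:=t'$ we set
\begin{align*}
e_j:=|t_j-t_j'|^{1/2}+\|\omega_{\cdot\wedge t_j}-\omega'_{\cdot\wedge t'_j}\|+|b_j-b'_j|,\qquad \dd(z,z'):=\sum_{j=1}^{\kappa+1}L^{\kappa+1-j}e_j,
\end{align*}
where the last term of $e_j$ is omitted for $j=\kappa+1$. This is a weighted version of the distance $\dd_\kappa$ in \cite{Per22}: an error is multiplied by $L$ at each later impulse. We also set $\Theta:=\sum_{j=1}^\kappa|t_j-t'_j|^{1/2}$.
\item $B$ is the canonical Brownian motion on a Wiener space of any finite dimension, and $(\mcF_t)$ is its augmented filtration. The set $\mcA$ consists of the $A$-valued c\`adl\`ag processes adapted to the raw filtration of $B$.
\item A \emph{modulus} is a continuous, concave, non-decreasing $\rho:\R_+\to\R_+$ with $\rho(0)=0$. Thus $\rho(ax)\le a\rho(x)$ for $a\ge1$ and $a\rho(x)\le\rho(ax)$ for $0\le a\le1$.
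\item Unless otherwise stated, $C$ depends only on $(K,L,T)$ and $C_\gamma\ge1$ only on $(K,L,T,\gamma)$. Both may change from line to line.
\end{itemize}

\subsection{Assumptions}
The following is in force throughout.
\begin{ass}\label{ass:main}
\begin{enumerate}[i)]
\item The drift $\mu$ and the volatility $\sigma$ are Borel functions on $\mcZ\times A$ with $|(\mu,\sigma)|\le K$. For $z_r=(r,\omega,\vecv)$, $z'_r=(r,\omega',\vecv')$, $t_\kappa\vee t'_\kappa\le t\le s\le T$ and every $A$-valued c\`adl\`ag path $a$,
\begin{align}\label{eq:lip}
\int_t^s|(\mu,\sigma)(z_r,a_r)-(\mu,\sigma)(z'_r,a_r)|^2dr\le K^2\Big(\int_t^s\dd(z_r,z'_r)^2dr+\Theta^2\Big).
\end{align}
\item The terminal cost $\varphi$, defined on positions with $t=T$, takes values in $[0,1]$. The intervention cost $c$ maps $\mcZ\times U$ to $[\delta,\infty)$. For some modulus $\rho$,
\begin{align*}
|\varphi(z)-\varphi(z')|\le\rho(\dd(z,z')),\qquad |c(z,b)-c(z',b')|\le\rho(\dd(z,z')+|b-b'|).
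\end{align*}
\end{enumerate}
\end{ass}
Condition \eqref{eq:lip} holds if $(\mu,\sigma)$ is $K$-Lipschitz for $\dd$. The term $\Theta^2$ leaves room for delays. Running costs are included in $\varphi$, and any bounded $\varphi$ can be brought into $[0,1]$ by shifting it and rescaling all costs.

Given $z$ and $\alpha\in\mcA$, the position at time $s\ge t$ in the absence of further impulses is $z^\alpha_s:=(s,X,\vecv)$, where $X=\omega$ on $[0,t]$ and
\begin{align}\label{eq:sde}
dX_s=\mu(z_s^\alpha,\alpha_s)ds+\sigma(z_s^\alpha,\alpha_s)dB_s .
\end{align}
Picard iteration and \eqref{eq:lip} give a unique strong solution. The process $X$ is the continuous part of the state. The impulses act through the dependence of the data on $\vecv$.

An impulse control $u=(\tau_j,\beta_j)_{j\ge1}\in\mcU$ consists of non-decreasing stopping times of the raw canonical filtration on $\Omega$, with values in $[t,T]\cup\{\infty\}$, and of $U$-valued marks $\beta_j$ that are measurable at $\tau_j$. It is evaluated on $X$. We solve \eqref{eq:sde} until $\tau_1(X)$, reaching a position $Z^1$, restart from $Z^1\circ\beta_1(X)$, and so on. We write $Z_s$ for the position after all impulses made up to and including time $s$, and $N$ for the number of finite $\tau_j$.

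The expectation in \eqref{eq:intro} is denoted $J(z;u,\alpha)$ and equals $+\infty$ if $\Prob[N=\infty]>0$. This defines $Y$. The truncated value $Y^k$ is obtained by restricting $u$ to the set $\mcU^k$ of controls with $\tau_{k+1}=\infty$.

\begin{rem}\label{rem:markov}
Suppose that $|G(t,\xi,b)-G(t',\xi',b')|\le L|\xi-\xi'|+K_G(|t-t'|^{1/2}+|b-b'|)$. Let $\xi(z)\in\R^d$ be the state that starts at $\omega_0$, follows the increments of $\omega$, and is mapped by $G(t_j,\cdot,b_j)$ at the $j^{\text{th}}$ impulse. Let $\Delta_j$ be the distance between two such states just before the $j^{\text{th}}$ impulse, and $\Delta_{\kappa+1}$ their current distance. Then $\Delta_1\le e_1$ and $\Delta_{j+1}\le L\Delta_j+(K_G+1)e_j+e_{j+1}$, so that
\begin{align}\label{eq:markov}
|\xi(z)-\xi(z')|\le(K_G+2)\,\dd(z,z').
\end{align}
If $z$ and $z'$ have the same marks, the condition on $G$ is only needed for $b=b'$.
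\end{rem}

\subsection{A stability estimate}
To obtain the constant in \eqref{eq:law}, we need a distance in which the motion between impulses causes almost no expansion.

\begin{lem}\label{lem:stab}
For each $\gamma\in(0,1]$ there are a number $\nu=\nu(K,L,T,\gamma)>0$ and a distance $D$ with $\dd\le D\le C_\gamma\dd$ such that $D(z\circ b,z'\circ b)=LD(z,z')$ and, for all $\alpha\in\mcA$,
\begin{align*}
\E\Big[\sup_{s\in[t,T]}e^{-2\nu(s-t)}D_s^2\Big]\le(1+\gamma)^2D(z,z')^2,\qquad\text{where } D_s:=D(z^\alpha_s,z'^\alpha_{s\vee t'}).
\end{align*}
\end{lem}

\noindent\emph{Proof.} Let $\vartheta\in(0,1]$ and $\bar L:=L/(L-1)$. We obtain $D$ from $\dd$ by dividing each term $|t_j-t'_j|^{1/2}$ by $\vartheta$ and giving $e_{\kappa+1}$ the weight $\bar L$. The identity for impulses follows from $L+\bar L=L\bar L$. With $\bar D:=D(z,z')$ we have $\Theta+|t-t'|^{1/2}\le\vartheta\bar D$.

Let $X,X'$ be the two solutions and $\bar t:=t\vee t'$. Denote by $O$ the oscillation on $[t\wedge t',\bar t]$ of the solution that starts first. Set $I_s:=\sup_{\bar t\le r\le s}|(X_r-X_{\bar t})-(X'_r-X'_{\bar t})|$, with $I_s:=0$ for $s\le\bar t$. Only the last term of $D$ changes with $s$, and therefore
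\begin{align*}
D_s\le\bar D+\bar L(O+I_s).
\end{align*}
Boundedness of the coefficients gives $\E[O^2]\le C\vartheta^2\bar D^2$. For $s\ge\bar t$, Doob's inequality and \eqref{eq:lip} give $\E[I_s^2]\le C\big(\int_{\bar t}^s\E[D_r^2]dr+\vartheta^2\bar D^2\big)$. By Gr\"onwall's lemma $\E[D_s^2]\le C\bar D^2$, and so $\E[I_s^2]\le C(s-t+\vartheta^2)\bar D^2$. None of these constants depends on $\vartheta$. With $\nu:=\vartheta^{-3}$ we have $e^{-\nu\vartheta^2}\le\vartheta$, whence
\begin{align*}
\sup_{s\in[t,T]}e^{-\nu(s-t)}D_s\le\bar D+\bar L\big(O+I_{(t+\vartheta^2)\wedge T}+\vartheta I_T\big).
\end{align*}
The $L^2$-norm of the right-hand side is at most $(1+C\vartheta)\bar D$, and we take $\vartheta$ small.\qed

\subsection{The game on a time grid}
A grid is a finite set $\pi\subset[0,T]$ containing $0$ and $T$. We write $|\pi|$ for its mesh, $s^+$ for the successor of $s\in\pi$, and $\mcZ_\pi$ for the positions with $t\in\pi$. On $\mcZ_\pi$ we define
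\begin{align*}
\mcM f(z):=\inf_{b\in U}\{c(z,b)+f(z\circ b)\},\qquad
\mcE f(z):=\begin{cases}\sup_{\alpha\in\mcA}\E[f(z^\alpha_{t^+})],&t<T,\\ \varphi(z),&t=T,\end{cases}
\end{align*}
and let $W^k=W^k_\pi$ be given by the backward recursion
\begin{align}\label{eq:rec}
W^{-1}:=+\infty,\qquad W^k=\mcM W^{k-1}\wedge\mcE W^k,\quad k\ge0.
\end{align}
By induction, $0\le W^{k+1}\le W^k\le1$ for $k\geq0$. Induction and Lemma~\ref{lem:stab} also show that each $W^k$ is uniformly continuous. In particular, the infimum in $\mcM W^k$ has a Borel minimizer.

We use two standard facts. Let $s\in\pi\setminus\{T\}$, let $\zeta$ be an $\mcF_s$-measurable position at time $s$, and let $f$ be bounded and uniformly continuous.
\begin{enumerate}[(a)]
\item For every $\alpha\in\mcA$ we have $\E[f(\zeta^\alpha_{s^+})|\mcF_s]\le\mcE f(\zeta)$.
\item For every $\eps>0$ we can choose $\alpha$ on $[s,s^+)$, without changing it before $s$, so that $\E[f(\zeta^\alpha_{s^+})|\mcF_s]\ge\mcE f(\zeta)-\eps$.
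\end{enumerate}
Indeed, freezing $B$ on $[0,s]$ turns $\alpha$ into a control that depends only on the later increments (this is the conditioning argument of \cite{CTT16}). That gives (a), and it shows that such controls suffice in the definition of $\mcE f$. By Lemma~\ref{lem:stab}, the maps $z\mapsto\E[f(z^\alpha_{s^+})]$ are uniformly equicontinuous. For (b), we split the separable space of positions at time $s$ into countably many small Borel sets and use one nearly optimal control of this kind on each.

\begin{lem}\label{lem:conv}
For $z\in\mcZ_\pi$ we have $Y^k(z)\le W^k_\pi(z)$, and $W^k_\pi(z)\to Y^k(z)$ as $|\pi|\to0$ along grids containing $t$. Moreover, $Y^k\searrow Y$.
\end{lem}

\noindent\emph{Proof.} \textbf{Step 1.} Consider the feedback control that acts only at grid times and, with $l$ impulses left, intervenes with a minimizing mark whenever $W^l=\mcM W^{l-1}$. The sum of $W^l(Z_s)$ and the costs paid so far is unchanged by these impulses. By (a) it is a supermartingale on the grid for every $\alpha$, and its terminal value is the total cost. Hence $Y^k\le W^k$.\\

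\textbf{Step 2.} Fix $u\in\mcU^k$ and $\eps>0$. We construct $\alpha$ cell by cell. At $s\in\pi$, with $l$ impulses left, we apply (b) to $W^l$ and $Z_s$. With $\tilde Z:=(Z_s)^\alpha_{s^+}$ this gives
\begin{align*}
W^l(Z_s)\le\E[W^l(\tilde Z)|\mcF_s]+\eps.
\end{align*}
If $u$ makes no impulse in $(s,s^+]$, then $\tilde Z=Z_{s^+}$. If it makes $n\ge1$ impulses, we apply the same marks to $\tilde Z$ at time $s^+$ and use $W^i\le\mcM W^{i-1}$ for each of them.

Let $\Delta$ be $|\pi|^{1/2}$ plus the largest, over all cells, of the sum of the oscillations in the cell of the true path and of the path of $\tilde Z$. Each position obtained from $\tilde Z$ is within distance $(k+1)L^k\Delta$ of its true counterpart. Thus
\begin{align*}
W^l(\tilde Z)\le W^{l-n}(Z_{s^+})+\sum_{\tau_j\in(s,s^+]}c(Z^j,\beta_j)+2n\rho\big((k+1)L^k\Delta\big).
\end{align*}
Impulses at the initial time cause no error, and $W^l\le\varphi$ at time $T$. Summing over the cells gives
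\begin{align*}
W^k(z)\le J(z;u,\alpha)+2k\rho\big((k+1)L^k\E[\Delta]\big)+\eps\,\#\pi .
\end{align*}
Summing the fourth moments of the oscillations gives $\E[\Delta^4]\le C|\pi|$. The convergence follows, since $\eps$ and $u$ were arbitrary.\\

\textbf{Step 3.} This step is as in \cite[Lemma 3.4]{Per22}. Since $Y\le1$, only controls with $\sup_\alpha J\le2$ matter. For these, $\Prob[N>k]\le2/(k\delta)$. Deleting all but the first $k$ impulses raises $J$ by at most this probability.\qed

\begin{rem}\label{rem:open}
If $A$ is a singleton, Step 2 applies to any $(\mcF_t)$-adapted sequence of at most $k$ impulses, in feedback form or not. The cost of such a sequence is therefore at least $Y^k(z)\ge Y(z)$.
\end{rem}

\section{A modulus of continuity for the value function\label{sec:mod}}
This section is devoted to the following result.

\begin{thm}\label{thm:mod}
Under Assumption~\ref{ass:main} there is a constant $\Lambda$, depending only on $(K,L,T,\delta,\rho)$, such that
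\begin{align*}
|Y(z)-Y(z')|\vee\sup_{k\ge0}|Y^k(z)-Y^k(z')|\le\Lambda\rho(\dd(z,z'))
\end{align*}
for all positions $z,z'$ with the same number of past impulses. The same bound holds for $W^k_\pi$ on $\mcZ_\pi$, for all $k$ and $\pi$.
\end{thm}

We fix a grid and prove estimates that do not depend on it. Three lemmas produce a crude modulus that is common to all $W^k$. We then show that any common modulus improves itself.

\begin{lem}\label{lem:geo}
For $l\ge k\ge0$ we have $0\le W^k-W^l\le(1-\delta)^{k+1}$.
\end{lem}

\noindent\emph{Proof.} Let $\chi_k:=1-(1-\delta)^{k+1}$. We show by induction in $k$ that $W^l\ge\chi_kW^k$ for all $l\ge0$. We first check that $\mcM W^{l-1}\ge\chi_kW^k$. For $k=0$ this holds because $\mcM W^{l-1}\ge\delta$. For $k\ge1$ the induction hypothesis gives
\begin{align*}
\mcM W^{l-1}\ge(1-\chi_{k-1})\delta+\chi_{k-1}\mcM W^{k-1}\ge\big((1-\chi_{k-1})\delta+\chi_{k-1}\big)W^k=\chi_kW^k .
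\end{align*}
Next, $\mcE W^l\ge\chi_k\mcE W^k\ge\chi_kW^k$ holds at time $T$. It holds at an earlier grid time as soon as $W^l\ge\chi_kW^k$ at the next one. Backward induction in \eqref{eq:rec} completes the proof.\qed\\

Given $k\ge0$, $z,z'\in\mcZ_\pi$ and $\alpha\in\mcA$, we introduce the first contact time
\begin{align*}
\tau:=\min\{s\in\pi\cap[t,T]:W^k(z^\alpha_s)=\mcM W^{k-1}(z^\alpha_s)\},\qquad\bar\tau:=\tau\wedge T,
\end{align*}
with $\min\emptyset=\infty$. Note that $\tau=\infty$ when $k=0$. On $[\tau<\infty]$ we let $\beta$ be a minimizing mark at $z^\alpha_\tau$ and set $y:=z^\alpha_\tau\circ\beta$ and $y':=z'^\alpha_{\tau\vee t'}\circ\beta$. With $D$ as in Lemma~\ref{lem:stab}, we have $D(y,y')=LD_\tau$.

\begin{lem}\label{lem:two}
We have
\begin{align}\label{eq:two}
W^k(z')-W^k(z)\le\sup_{\alpha\in\mcA}\E\Big[\rho(D_{\bar\tau})+\ett_{[\tau<\infty]}\big(W^{k-1}(y')-W^{k-1}(y)\big)\Big].
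\end{align}
\end{lem}

\noindent\emph{Proof.} Since $W^k\le\mcE W^k$, we can use (b) in every cell to find an $\alpha$ under which $W^k(z'^\alpha_s)$ is a submartingale on the grid, up to an error $\eps$ per step. Optional sampling gives $W^k(z')\le\E[W^k(z'^\alpha_{\bar\tau\vee t'})]+\eps\,\#\pi$. Along $z^\alpha$ we have $W^k=\mcE W^k$ before $\tau$, so (a) gives $W^k(z)\ge\E[W^k(z^\alpha_{\bar\tau})]$.

On $[\tau=\infty]$ we have $W^k(z^\alpha_T)=\varphi(z^\alpha_T)$ and $W^k(z'^\alpha_T)\le\varphi(z'^\alpha_T)$. On $[\tau<\infty]$ we have
\begin{align*}
W^k(z^\alpha_\tau)=c(z^\alpha_\tau,\beta)+W^{k-1}(y),\qquad W^k(z'^\alpha_{\tau\vee t'})\le c(z'^\alpha_{\tau\vee t'},\beta)+W^{k-1}(y').
\end{align*}
We subtract, use the modulus of the costs, and let $\eps\to0$.\qed

\begin{lem}\label{lem:crude}
For $\gamma\in(0,1]$ and $k,m\ge0$ we have
\begin{align}
|W^k(z)-W^k(z')|&\le C_\gamma((1+\gamma)L)^k\rho(\dd(z,z')),\label{eq:crude1}\\
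|W^k(z)-W^k(z')|&\le(1-\delta)^{m+1}+C_\gamma((1+\gamma)L)^m\rho(\dd(z,z')).\label{eq:crude2}
\end{align}
\end{lem}

\noindent\emph{Proof.} Let $M_{-1}:=0$ and $M_k:=(1+\gamma)(1+LM_{k-1})$, so that $M_k\le C((1+\gamma)L)^k$. We claim that
\begin{align*}
W^k(z')-W^k(z)\le M_ke^{\nu(T-t)}\rho(D(z,z')).
\end{align*}
If $k=0$, or if the claim holds for $k-1$, then the integrand in \eqref{eq:two} is at most
\begin{align*}
(1+LM_{k-1})e^{\nu(T-\bar\tau)}\rho(D_{\bar\tau})\le(1+LM_{k-1})e^{\nu(T-t)}\rho\big(e^{-\nu(\bar\tau-t)}D_{\bar\tau}\big).
\end{align*}
Jensen's inequality and Lemma~\ref{lem:stab} give the claim, and hence \eqref{eq:crude1}. This implies \eqref{eq:crude2} for $k\le m$. For $k>m$ we compare $W^k$ with $W^m$ by Lemma~\ref{lem:geo}.\qed\\

The next step rests on the following observation. An optimal impulse lowers the value by at least $\delta$. The value is non-negative, so it must recover between impulses, and a common modulus makes this recovery take time. An exponential of the value and of the remaining time can therefore absorb any fixed expansion factor.

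\begin{prop}\label{prop:boot}
There is a constant $C_1\ge1$, depending only on $(K,L,T)$, with the following property. Let $\lambda:=C_1/\delta$, and let $r_0\in(0,1]$ be such that
\begin{align}\label{eq:r0}
|W^k(z)-W^k(z')|\le1/\lambda\qquad\text{for all $k\ge0$, whenever }\dd(z,z')\le r_0.
\end{align}
Then $|W^k(z)-W^k(z')|\le\exp(Ce^{2\lambda}r_0^{-2})\,\rho(\dd(z,z'))$ for all $k\ge0$ and $z,z'\in\mcZ_\pi$.
\end{prop}

\noindent\emph{Proof.} We use Lemma~\ref{lem:stab} with $\gamma=1$ and set $Q:=1+2e^{\nu T}$ and $C_1:=2\log(4QL)$. Since $\rho(x)\le(1+x/\bar x)\rho(\bar x)$ for $x\geq 0$ and $\bar x>0$, we have
\begin{align}\label{eq:Q}
\E\big[\rho(D_{\bar\tau})^2\big]^{1/2}\le Q\rho(D(z,z')).
\end{align}
Whatever the number of past impulses, $\dd(z,z^\alpha_s)=(s-t)^{1/2}+\sup_{r\in[t,s]}|X_r-X_t|$. This quantity is non-decreasing in $s$, and
\begin{align}\label{eq:short}
\E[\dd(z,z^\alpha_s)^2]\le C_2(s-t)
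\end{align}
for some $C_2=C_2(K,T)$. We set $h:=r_0^2e^{-\lambda}/C_2$ and define
\begin{align*}
\Phi^k(z):=\exp\big(\lambda W^k(z)+\lambda(T-t)/h\big)\ge1 .
\end{align*}

\textbf{Step 1.} We show that, for $k\ge1$ and every $\alpha$,
\begin{align}\label{eq:lyap}
\E\big[\ett_{[\tau<\infty]}\Phi^{k-1}(y)\big]\le4e^{-\lambda\delta}\Phi^k(z)=(2QL)^{-2}\Phi^k(z).
\end{align}
As $W^{k-1}(y)\le W^k(z^\alpha_\tau)-\delta$, it suffices to prove that
\begin{align*}
R:=\ett_{[\tau<\infty]}\exp\big(\lambda(W^k(z^\alpha_\tau)-W^k(z))-\lambda(\tau-t)/h\big)
\end{align*}
has expectation at most $4$. If $\tau>t+h$, then $R\le1$ because $0\le W^k\le1$. If $\tau\le t+h$ and $\dd(z,z^\alpha_\tau)\le r_0$, then $R\le e$ by \eqref{eq:r0}. By \eqref{eq:short} and Chebyshev's inequality, the remaining event has probability at most $C_2h/r_0^2=e^{-\lambda}$, and $R\le e^\lambda$ there. Hence $\E[R]\le e+1<4$.\\

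\textbf{Step 2.} We show by induction that
\begin{align*}
W^k(z')-W^k(z)\le2Q\,\Phi^k(z)^{1/2}\rho(D(z,z')).
\end{align*}
For $k=0$ this follows from \eqref{eq:two} and \eqref{eq:Q}. For $k\ge1$, the induction hypothesis, the Cauchy--Schwarz inequality and \eqref{eq:lyap} give
\begin{align*}
W^k(z')-W^k(z)&\le\sup_{\alpha\in\mcA}\E\Big[\rho(D_{\bar\tau})+2QL\,\ett_{[\tau<\infty]}\Phi^{k-1}(y)^{1/2}\rho(D_{\bar\tau})\Big]\\
&\le Q\rho(D(z,z'))+Q\,\Phi^k(z)^{1/2}\rho(D(z,z')).
\end{align*}
Since $\Phi^k\ge1$, the induction is complete. Finally, $\rho(D)\le C\rho(\dd)$ and $\log\Phi^k\le\lambda+C_2T\lambda e^\lambda r_0^{-2}$. Exchanging $z$ and $z'$ finishes the proof.\qed\\

\noindent\emph{Proof of Theorem~\ref{thm:mod}.} Fix $\gamma\in(0,1]$ and choose $m$ and $r_0\in(0,1]$ such that
\begin{align}\label{eq:choice}
m=\lceil\delta^{-1}\log(2\lambda)\rceil,\qquad C_\gamma((1+\gamma)L)^m\rho(r_0)\le\frac1{2\lambda}.
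\end{align}
Then \eqref{eq:crude2} implies \eqref{eq:r0} on every grid. Proposition~\ref{prop:boot} gives the bound for $W^k_\pi$ with
\begin{align}\label{eq:Lambda}
\Lambda=\exp(Ce^{2\lambda}r_0^{-2}).
\end{align}
By Lemma~\ref{lem:conv} we may let $|\pi|\to0$ along grids containing $t$ and $t'$, and then let $k\to\infty$.\qed\\

As a consequence, the cost of restricting the intervention times to a grid is bounded independently of the number of interventions.

\begin{cor}\label{cor:grid}
Under Assumption~\ref{ass:main} there is a $C'=C'(K,L,T,\delta,\rho)$ such that $0\le W^k_\pi-Y^k\le C'\rho(|\pi|^{1/2})$ on $\mcZ_\pi$, for all $k$ and $\pi$.
\end{cor}

\noindent\emph{Proof.} Let $\pi'\supset\pi$ and write $W=W_\pi$ and $V=W_{\pi'}$. For $a\in[0,1]$ to be chosen, we prove by induction that $W^k\le(1+a)V^k$ on $\mcZ_\pi$. Let $\tau$ be the first contact time for $V^k$, and let $\hat\tau$ be the first point of $\pi$ with $\hat\tau\ge\tau$. The optional sampling argument of Lemma~\ref{lem:two} gives
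\begin{align*}
W^k(z)-(1+a)V^k(z)\le\sup_{\alpha\in\mcA}\E\Big[\ett_{[\tau<\infty]}\big(\mcM W^{k-1}(z^\alpha_{\hat\tau})-(1+a)\mcM V^{k-1}(z^\alpha_\tau)\big)\Big],
\end{align*}
where the right-hand side is zero for $k=0$. For $k\geq1$ the induction hypothesis implies $\mcM W^{k-1}\le(1+a)\mcM V^{k-1}-a\delta$. By Theorem~\ref{thm:mod}, $\mcM V^{k-1}$ has modulus $(1+(L+1)\Lambda)\rho$.

Conditioning on $\mcF_\tau$ and using \eqref{eq:short}, we bound the term in parentheses by $C''\rho(|\pi|^{1/2})-a\delta$, with $C''$ depending only on $(K,L,T,\Lambda)$. We thus take $a:=C''\rho(|\pi|^{1/2})/\delta$; if this exceeds $1$, the upper bound is trivial. It follows that $W^k-V^k\le a$, and we conclude by Lemma~\ref{lem:conv}, letting $|\pi'|\to0$.\qed

\section{Size of the Lipschitz constant\label{sec:sharp}}
For fixed $(K,L,T)$, let $\Lip(\delta)$ be the supremum of $|Y(z)-Y(z')|/\dd(z,z')$ over all $z\ne z'$ and all games, in any dimension, that satisfy Assumption~\ref{ass:main} with $\rho(x)=Kx$.

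\begin{thm}\label{thm:sharp}
For all $K\ge2$, $L>1$ and $T>0$,
\begin{align*}
\lim_{\delta\to0}\frac{\log\log\Lip(\delta)}{\delta^{-1}\log\delta^{-1}}=2\log L .
\end{align*}
The limit is unchanged if we only compare initial states at time $0$ in Markovian problems in $\R^5$ with no adversary, no drift, the constant cost $c\equiv\delta$ and two $L$-Lipschitz impulse maps. The volatility of these problems is allowed to be degenerate and discontinuous in time.
\end{thm}

\noindent\emph{Proof of the upper bound.} In \eqref{eq:choice} we have $m=\delta^{-1}\log\delta^{-1}+O(\delta^{-1})$, and we may take $r_0^{-1}=2\lambda KC_\gamma((1+\gamma)L)^m$. For fixed $\gamma$, \eqref{eq:Lambda} then gives
\begin{align*}
\log\log\Lambda\le2\log((1+\gamma)L)\,\delta^{-1}\log\delta^{-1}+O(\delta^{-1}).
\end{align*}
We let $\delta\to0$ and then $\gamma\to0$.\qed\\

The example for the lower bound can be viewed as two consecutive lotteries in which each impulse buys a ticket. The second lottery is barely favorable and has about $\delta^{-1}\log\delta^{-1}$ draws. The probability of losing them all is still much larger than $\delta$, and on that event the impulses amplify a tiny signal to unit size. It is therefore worth paying $\delta$ for a chance of a tiny signal in the first lottery. Brownian motion produces tiny signals quickly, so the first lottery can have a very large number of draws. Each of these multiplies an error in the initial state by $L$.

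We now give the construction. Fix $\gamma\in(0,1/4]$, let $\delta$ be small, and set
\begin{align*}
p_2&:=(1+3\gamma)\delta,& n_2&:=\lfloor(1-3\gamma)\delta^{-1}\log\delta^{-1}\rfloor,\\
p_1&:=1-L^{-1/2},& n_1&:=\lfloor\tfrac T2(\gamma p_1L^{n_2})^2\rfloor .
\end{align*}
For $q\in\{1,2\}$ let $h_q:=T/(2n_q)$, $\eps_q:=\gamma p_q\sqrt{h_q}$ and $s_{q,j}:=(q-1)T/2+jh_q$. We take $B$ one-dimensional and define $\theta_q>0$ by $\Prob[\max_{[0,h_q]}B\ge\theta_q]=p_q$. The density of this maximum is at most $h_q^{-1/2}$, so
\begin{align}\label{eq:win}
\Prob\big[\max\nolimits_{[0,h_q]}B\ge\theta_q+\eps_q\big]\ge(1-\gamma)p_q .
\end{align}
Let $n_0:=\lceil\log_L\eps_2^{-1}\rceil=O(\log\delta^{-1})$. We have $(1-\gamma)(1+3\gamma)\ge1+5\gamma/4$ and $(1-p_2)^{n_2}=\delta^{1-9\gamma^2+o(1)}$. Hence, for all sufficiently small $\delta$,
\begin{align}\label{eq:par}
(1-\gamma)p_2(1-n_0\delta)\ge(1+\gamma)\delta,\qquad(1-\gamma)p_1(1-p_2)^{n_2}\ge3\delta,\qquad L^{n_2}\eps_1\ge1,
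\end{align}
where the last inequality comes from the choice of $n_1$.

The state is $\xi=(v_1,v_2,w_1,w_2,x)$, and $U=\{1,2\}$. Between impulses only $w_1$ and $w_2$ move:
\begin{align*}
dw_q=\sum_{j=1}^{n_q}\ett_{[s_{q,j-1},s_{q,j})}(s)\,(1-|v_q-j|)^+\,dB_s .
\end{align*}
An impulse of type $q$ costs $\delta$ and acts by
\begin{align*}
(v_q,w_q,x)\mapsto(v_q+1,\,-\theta_q,\,L(x\vee w_q)),
\end{align*}
leaving the other two coordinates unchanged. The terminal cost is $1-g(x_T)$, where $g(x):=x^+\wedge1$.

Both impulse maps are $L$-Lipschitz. The volatility and the terminal cost are $1$-Lipschitz in $\xi$, and at any given time the volatility has at most one non-zero entry, which lies in $[0,1]$. For positions with equal marks, \eqref{eq:markov} with $K_G=0$ gives Assumption~\ref{ass:main} with $K=2$ and $\rho(x)=2x$. For positions with different marks we have $\dd\ge1$, and the assumption follows from boundedness.

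We start at time $0$ from $(0,0,-\theta_1,-\theta_2,x_0)$ with $x_0\ge0$ and write
\begin{align*}
V(x_0):=1-Y=\sup_u\E[g(x_T)-\delta N].
\end{align*}
For given times and types of impulses, $v_q$ and $w_q$ do not depend on $x_0$. The coordinate $x$ stays non-negative, and its later values are non-decreasing in its current value.

Let $F_q$ be the event that $w_q\le0$ at all times, so that $F_1\in\mcF_{T/2}$. In the window $[s_{q,j-1},s_{q,j})$, the coordinate $w_q$ diffuses only while $v_q=j$, and it starts doing so from $-\theta_q$. By the strong Markov property, this excursion exceeds $0$ with probability at most $p_q$, conditionally on $\mcF_{s_{q,j-1}}$. Consequently, for every control,
\begin{align}\label{eq:fail}
\Prob[F_1]\ge(1-p_1)^{n_1},\qquad\Prob[F_2|\mcF_{T/2}]\ge(1-p_2)^{n_2}.
\end{align}

The next lemma says that a nearly optimal controller who keeps losing buys all the tickets. We let $N_q$ be the number of impulses of type $q$. The constants in $O(\eta)$ may depend on all parameters of the example, but not on $\eta$.

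\begin{lem}\label{lem:tickets}
Let $x_0=0$. For each $\eta>0$ there is an $\eta$-optimal control $u\in\bigcup_k\mcU^k$ such that $\Prob[F_1\cap F_2\cap[N_q<n_q]]=O(\eta)$ for $q=1,2$.
\end{lem}

\noindent\emph{Proof.} By Lemma~\ref{lem:conv} there is an $\eta$-optimal $u\in\bigcup_k\mcU^k$. Before time $T/2$, an impulse of type $2$ only raises $v_2$ and multiplies $x$ by $L$. Postponing these impulses to $T/2$ leaves the continuous path $X$ unchanged and does not decrease $x_T$. We may thus assume that there are none before $T/2$. By Remark~\ref{rem:open}, no adapted modification of $u$ with a bounded number of impulses gains more than $\eta$.\\

\textbf{Step 1.} We identify the moment at which the controller gives up. Let $\tau_{q,j}$ be the time of the $j^{\text{th}}$ impulse of type $q$, with $\tau_{q,0}:=0$. For $0\le j<n_q$ put $\zeta=\zeta_{q,j}:=\tau_{q,j+1}\wedge s_{q,j}$. Let $H_{q,j}$ be the event that
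\begin{enumerate}[1)]
\item $\tau_{q,j}\le s_{q,j}$,
\item $w_1,w_2\le0$ up to time $\zeta$, and
\item the volatility vanishes almost everywhere on $[\zeta,s_{q,n_q}]$.
\end{enumerate}
We claim that $H_{q,j}\in\mcF_\zeta$. This is where the feedback form of $u$ is used. If 3) holds, then $X$ is a.s.\ constant on $[\zeta,s_{q,n_q}]$, so 3) also holds when $u$ is evaluated on $X_{\cdot\wedge\zeta}$. Conversely, suppose that 3) holds for $X_{\cdot\wedge\zeta}$. Then this stopped path solves the controlled equation up to $s_{q,n_q}$. By uniqueness, applied from one impulse to the next, it agrees with $X$ up to that time. This proves the claim.

Next, we have
\begin{align}\label{eq:cover}
F_1\cap F_2\cap[N_q<n_q]\subset\bigcup_{j=0}^{n_q-1}H_{q,j}.
\end{align}
Indeed, let $j$ be the largest index in $\{0,\dots,n_q\}$ for which 1) holds. Then $j<n_q$. After $\zeta$ we have $v_q\ge j$, and either $v_q>j$ or the $j^{\text{th}}$ window is over. For $i>j$, the counter $v_q$ does not reach $i$ before the $i^{\text{th}}$ window is over. Since also $\zeta\ge s_{q,0}$, condition 3) holds.

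Below we modify $u$ on one event $H_{q,j}$ at a time. We always \emph{retain} the impulses at times not later than $\zeta$ that precede the $(j+1)^{\text{st}}$ impulse of type $q$. After these, $v_q=j$ and $x=0$.\\

\textbf{Step 2.} Let $q=2$. On $H_{2,j}$ the control $u$ yields $x_T=0$. We discard the impulses that are not retained and make one impulse of type $2$ at time $\zeta\le s_{2,j}$. If $w_2$ reaches $\eps_2$ during $[s_{2,j},s_{2,j+1}]$, we immediately make $n_0$ further impulses of type $2$. This gives $x_T=L^{n_0}\eps_2\ge1$. The increments of $B$ in this window are independent of $H_{2,j}$. By \eqref{eq:win} and \eqref{eq:par},
\begin{align*}
\eta\ge\big((1-\gamma)p_2(1-n_0\delta)-\delta\big)\Prob[H_{2,j}]\ge\gamma\delta\,\Prob[H_{2,j}].
\end{align*}
By \eqref{eq:cover}, the event $F^*:=F_1\cap F_2\cap[N_2<n_2]$ has probability $O(\eta)$.\\

\textbf{Step 3.} Let $q=1$. On $H_{1,j}$ the event $F_1$ occurs, and $x=0$ on $[0,T/2)$. We discard the impulses before $T/2$ that are not retained and make two impulses of type $1$ instead. The first is made at $\zeta$. The second is made when $w_1$ reaches $\eps_1$, or at $s_{1,j+1}$ if it has not done so by then. After that we carry out all impulses that $u$ makes in $[T/2,T]$, at the same random times and with the same types.

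The modification costs at most $2\delta$ more than $u$. It does not change $(v_2,w_2)$, and under both controls $w_1\le0$ when the impulses in $[T/2,T]$ are carried out. Hence it does not decrease $x_T$.

Let $S\in\mcF_{T/2}$ be the event that $B-B_{s_{1,j}}$ reaches $\theta_1+\eps_1$ during $[s_{1,j},s_{1,j+1}]$. On $(H_{1,j}\cap S\cap F_2)\setminus F^*$, the control $u$ yields $x_T=0$, whereas the modification yields $x_T\ge L^{n_2}\eps_1\ge1$. Since $S$ is independent of $H_{1,j}$, we get from \eqref{eq:win}, \eqref{eq:fail} and \eqref{eq:par} that
\begin{align*}
\eta\ge\big((1-\gamma)p_1(1-p_2)^{n_2}-2\delta\big)\Prob[H_{1,j}]-\Prob[F^*]\ge\delta\,\Prob[H_{1,j}]-\Prob[F^*].
\end{align*}
Thus $\Prob[H_{1,j}]=O(\eta)$, and \eqref{eq:cover} completes the proof.\qed\\

\noindent\emph{Proof of the lower bound in Theorem~\ref{thm:sharp}.} We apply the impulses from Lemma~\ref{lem:tickets} to the initial value $x_0=L^{-n_1}$. This never decreases $g(x_T)$, and on $F_1\cap F_2\cap[N_1\ge n_1]$ it raises $g(x_T)$ from $0$ to $1$. By Remark~\ref{rem:open} and \eqref{eq:fail},
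\begin{align*}
V(L^{-n_1})-V(0)\ge(1-p_1)^{n_1}(1-p_2)^{n_2}-O(\eta).
\end{align*}
The two initial positions are at distance $L^{-n_1}$. Letting $\eta\to0$ and using $(1-p_2)^{n_2}\ge\delta$, we obtain
\begin{align*}
\Lip(\delta)\ge\delta\,(L(1-p_1))^{n_1}=\delta L^{n_1/2}.
\end{align*}
For fixed $\gamma$ this yields
\begin{align*}
\log\log\Lip(\delta)\ge\log n_1-O(1)=2(1-3\gamma)(\log L)\,\delta^{-1}\log\delta^{-1}-O(1).
\end{align*}
We let $\delta\to0$ and then $\gamma\to0$.\qed

\begin{rem}\label{rem:det}
If $\sigma=0$ and $A$ is a singleton, then a control with more than $1/\delta$ impulses is worse than doing nothing. Thus $Y=Y^{\lfloor1/\delta\rfloor}$, and \eqref{eq:crude1} bounds the Lipschitz constant by $L^{(1+o(1))/\delta}$. At the other extreme, our example says nothing about uniformly elliptic Markovian problems, for which the constant may be much smaller than $\Lip(\delta)$.
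\end{rem}

\section{Application to stochastic differential games with state-dependent jumps\label{sec:sdg}}
\subsection{Path-dependent games}
In \cite[Section 6]{Per22} the drift is zero and the state is the c\`adl\`ag path $x=\omega+\sum_{j}\Gamma_j\ett_{[t_j,T]}$. The jump $\Gamma_j$ is a function of the mark $b_j$ and of the history before the $j^{\text{th}}$ impulse. The volatility is $\sigma(t,x,a)$, and the costs are
\begin{align}\label{eq:costs}
\varphi=\int_0^T\phi(s,x_s)ds+\psi(x_T),\qquad c(z,b)=\ell(t,x_t,b).
\end{align}
Under the terminal inequality in \cite[Assumption 2.6]{Per22}, impulses at time $T$ are useless, and our $Y$ is the upper value function of that paper.

\begin{ass}\label{ass:sdg}
All data are Borel, and the following hold for a constant $C_0>0$ and a modulus $\rho_0$.
\begin{enumerate}[i)]
\item $|\Gamma_j|\le C_0$ and $|\Gamma_j-\Gamma'_j|\le C_0\big(\sum_{i\le j}e_i+\sum_{i<j}|\Gamma_i-\Gamma'_i|\big)$.
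\item $\sigma$ is bounded, $|\sigma(t,x,a)-\sigma(t,x',a)|\le C_0\sup_{s\le t}|x_s-x'_s|$, and for every $A$-valued c\`adl\`ag path $a$,
\begin{align*}
\int_0^T|\sigma(s,x,a_s)-\sigma(s,x',a_s)|^2ds\le C_0\int_0^T|x_s-x'_s|^2ds .
\end{align*}
\item $\phi$ and $\psi$ are bounded, $\ell\ge\delta$, and $\phi(s,\cdot)$, $\psi$ and $\ell$ have modulus $\rho_0$.
\end{enumerate}
\end{ass}
The second inequality in i) is the form in which the Lipschitz condition on the jumps enters the proof of \cite[Proposition 6.4]{Per22}. The bound $|\Gamma_j|\le C_0$ is an additional assumption. On the other hand, $\sigma$ need be neither positive definite nor injective in $a$.

\begin{cor}\label{cor:sdg}
Under Assumption~\ref{ass:sdg}, with $L:=1+2C_0$, the functions $Y$ and $Y^k$, $k\ge0$, have a common modulus $r\mapsto\Lambda(r+\rho_0(r))$ with respect to $\dd$, for some $\Lambda<\infty$. In particular, they are uniformly Lipschitz when $\rho_0$ is linear.
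\end{cor}

\noindent\emph{Proof.} Let $S_j:=\sum_{i\le j}|\Gamma_i-\Gamma'_i|$ and $E_j:=\sum_{i\le j}L^{j+1-i}e_i$. If $S_{j-1}\le E_{j-1}$, then
\begin{align*}
S_j\le(1+C_0)E_{j-1}+C_0(E_{j-1}+e_j)\le L(E_{j-1}+e_j)=E_j.
\end{align*}
Hence $S_j\le E_j$ for all $j$. We introduce the intermediate path $\hat x:=\omega'+\sum_j\Gamma'_j\ett_{[t_j,T]}$. For $r\ge t_\kappa\vee t'_\kappa$ we have
\begin{align*}
\sup_{s\le r}|x_s-\hat x_s|\le\dd(z_r,z'_r),\qquad\Big(\int_0^T|\hat x_s-x'_s|^2ds\Big)^{1/2}\le C_0\Theta .
\end{align*}
Applying the first Lipschitz condition in ii) to $(x,\hat x)$ and the second to $(\hat x,x')$ gives \eqref{eq:lip}.

The paths $\hat x$ and $x'$ agree at $T$, and they differ on a set of measure at most $\sqrt T\Theta$. Moreover, $|x_t-x'_{t'}|\le\dd(z,z')$. The costs \eqref{eq:costs} therefore have a multiple of $r+\rho_0(r)$ as a modulus. After normalizing $\varphi$, Theorem~\ref{thm:mod} applies.\qed

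\subsection{Markovian games}
Finally, let the state follow $d\xi=\mu(s,\xi,\alpha_s)ds+\sigma(s,\xi,\alpha_s)dB_s$ between impulses and jump to $G(s,\xi,b)$ at an impulse. Let $v(t,\xi)$ be the upper value of the game started from $\xi$ at time $t$, with running cost $\phi$, terminal cost $\psi$ and intervention cost $\ell$. The jumps need not be bounded here.

\begin{cor}\label{cor:markov}
Suppose that $\mu,\sigma,\phi,\psi$ are bounded, Borel and uniformly Lipschitz in $\xi$. Suppose also that $G$ and $\ell\ge\delta$ are uniformly Lipschitz in $(\xi,b)$ and uniformly $\frac12$-H\"older in $t$. Then, whatever the Lipschitz constant of $G$, there is a $\Lambda<\infty$ such that
\begin{align*}
|v(t,\xi)-v(t',\xi')|\le\Lambda\big(|t-t'|^{1/2}+|\xi-\xi'|\big).
\end{align*}
\end{cor}

\noindent\emph{Proof.} Let $L>1$ be a Lipschitz constant of $G$ in $\xi$. By \eqref{eq:markov}, the functions $\mu$, $\sigma$, $\psi$ and $\ell$ are Lipschitz for $\dd$. For the running cost, consider two positions at time $T$. Outside a set of times of measure at most $\sqrt T\Theta$, they have undergone equally many impulses, and \eqref{eq:markov} applies at those times. Since $\phi$ is bounded, $\varphi$ is Lipschitz for $\dd$.

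Theorem~\ref{thm:mod} thus applies after normalization. It remains to note that $v(t,\xi)=Y(t,\omega,\emptyset)-\int_0^t\phi(s,\xi)ds$ for the constant path $\omega\equiv\xi$.\qed

\end{document}
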